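\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\hB}{\widehat{\mathcal B}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{The Minimax Convergence Rate of the Deep Galerkin Method for Weak Solutions with H\"older Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

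\begin{abstract}
We determine how many random samples the deep Galerkin method for weak solutions (DGMW) needs for a second-order elliptic equation on a Lipschitz domain in $\R^d$, with Dirichlet, Neumann or Robin boundary condition. Suppose that the solution lies in $H^{1+r}$ and that the leading coefficient is $\gamma$-H\"older, where $0\le\gamma\le\min\{1,r\}$. With Sobolev constraints on the two networks and a control variate in the loss, the expected $H^1$ error from $N$ samples is, for $d\ge3$, at most a constant times
\[
N^{-\frac{r(d+2\gamma)}{d(d+2r)}}+N^{-\frac{r}{d+2r-2}}.
\]
For $d=2$ the second term is $(\log N/N)^{1/2}$. We prove that no estimator based on such samples has a better rate, even though the samples are free of noise. For $H^2$ solutions and $d\ge3$, the sample size $\epsilon^{-Cd\log d}$ of Jiao, Lai, Wang, Yang and Yang is thus replaced by the optimal $\epsilon^{-d(d+2)/(d+2\gamma)}$. Logistic or tanh networks of depth four suffice, and the bound is unchanged for larger networks. The lower bound hides the solution behind a multiscale divergence-free perturbation of the flux.
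\end{abstract}

\section{Introduction}

Neural network solvers for partial differential equations differ mainly in their loss. Physics-informed networks \cite{RPK} use the pointwise residual, and the deep Ritz method \cite{EY} uses an energy. The weak adversarial network of Zang, Bao, Ye and Zhou \cite{ZBYZ} uses the weak formulation: one network represents the solution, and a second one searches for a test function that exposes its residual. As in \cite{JLWYY}, we call this scheme DGMW. It requires neither a symmetric operator nor differentiable coefficients. Since it sees the coefficients only at random points, its accuracy should depend on their regularity as well as on that of the solution. This paper finds the exact dependence.

\subsection{Related works and our contributions}

The closest work is that of Jiao, Lai, Wang, Yang and Yang \cite{JLWYY}. Their Theorem 5.1 asserts an expected $H^1$ error $\epsilon$ from $\epsilon^{-Cd\log d}$ samples. It uses networks of depth $C\log(d+1)$ with about $\epsilon^{-d}$ weights of size about $\epsilon^{-(9d+8)/2}$, and it assumes coercivity and exact optimization. The proof relies on an $H^2$ bound for the solution. We state regularity as a hypothesis, because no uniform algebraic rate is possible without it (Remark \ref{rem:reg}). Bertoluzza, Burman and He \cite{BBH} prove best approximation estimates for the method under a discrete inf-sup condition.

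More is known for other losses; see \cite{XLH,ZL} and the survey \cite{JWYZ}. Lu, Chen, Lu, Ying and Blanchet \cite{LCLYB} consider $-\Delta u+Vu=f$ with noisy values of $f$ and $u\in H^{1+r}$. They obtain the $H^1$ rate $N^{-r/(d+2r)}$, up to a logarithm, for deep Ritz networks. They also obtain the minimax rate $N^{-r/(d+2r-2)}$, using a Fourier basis and a modified loss. In that problem the leading coefficient is known. Randomized quadrature for finite elements with irregular data is analyzed in \cite{KPW,St}, and the randomized complexity of a fixed elliptic operator in \cite{He}.

For $r>0$ and $0\le\gamma\le\min\{1,r\}$, put $\eps_N=\max\{\eps_N^{(1)},\eps_N^{(2)}\}$, where
\begin{equation}\label{rate}
\eps_N^{(1)}=N^{-\frac{r(d+2\gamma)}{d(d+2r)}},\qquad
\eps_N^{(2)}=\begin{cases}N^{-\frac r{d+2r-2}},&d\ge3,\\ (\log N/N)^{1/2},&d=2.\end{cases}
\end{equation}
The first term dominates when $\gamma<d/(d+2r-2)$, and the second otherwise. We prove the following.

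\begin{itemize}
\item DGMW attains the rate $\eps_N$ for all three boundary conditions, with bounded lower-order coefficients and square integrable sources (Theorem \ref{thm:main}). For $H^2$ solutions and $d\ge3$, accuracy $\epsilon$ is reached with
\[
N=O\big(\epsilon^{-d(d+2)/(d+2\gamma)}\big)
\]
samples, depth $4$, and $O(\epsilon^{-d})$ weights of size $O(\epsilon^{-(d+2)/2})$. The sample exponent decreases from $d+2$ at $\gamma=0$ to $d$ at $\gamma=1$.
\item The rate $\eps_N$ is minimax optimal, up to a constant, for every $d\ge2$ and all these $r,\gamma$ (Theorem \ref{thm:low}). To our knowledge, the $\gamma$-dependent exponent in \eqref{rate} is new both as an upper bound and as a lower bound, for any method.
\item Coercivity can be replaced by uniqueness of the solution. Exact optimization can be replaced by $O(\epsilon^{-2})$ steps of projected gradient descent--ascent on the output layers.
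\end{itemize}

We change the scheme of \cite{JLWYY} in three ways. First, its $H^1$ constraint on the networks is supplemented by a higher-order one; Remark \ref{rem:spike} explains why. As there, the constraints are imposed exactly. Second, for $\gamma>0$ we add a nearest neighbour control variate. This device comes from numerical integration \cite{LPSZ,BCLY}, and the use of extra quadrature nodes for the gradient term comes from \cite{LCLYB}. Third, for the Dirichlet problem we multiply the test network by a cutoff, as in \cite{ZBYZ}, instead of passing to a Robin limit.

\subsection{Organization}

Section \ref{sec:dec} defines the method and splits its error. Sections \ref{sec:app} and \ref{sec:sta} bound the approximation and statistical parts. Section \ref{sec:rate} proves the convergence rate, Section \ref{sec:low} proves its optimality, and Section \ref{sec:con} concludes.

Throughout, $d\ge2$, $\Omega\subset(0,1)^d$ is a Lipschitz domain, and $\rho$ is the logistic function or $\tanh$. The class $\mathcal N_\rho(\mathcal D,\mathfrak n,B)$ consists of the $\rho$-networks with at most $\mathcal D$ affine layers and at most $\mathfrak n$ nonzero weights and biases, each bounded by $B$. Norms are taken over $\Omega$ unless indicated. When needed, functions are extended to $\R^d$ by Stein's operator \cite{Ste}, which is bounded on every $H^t$, $t\ge0$. Constants $C$ depend only on $d,\Omega,\rho$ and the parameters $r,\gamma,K$ below; further dependence is shown by subscripts.

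\section{Error Decomposition}\label{sec:dec}

Consider the equation
\[
-\nabla\cdot(a\nabla u)+b\cdot\nabla u+cu=f\quad\text{in }\Omega,
\]
with either $u=0$ or $a\nabla u\cdot\mathbf n+\alpha u=g$ on $\partial\Omega$. The second condition covers the Neumann and Robin problems, and for it we set $V=H^1(\Omega)$. For the Dirichlet problem we set $V=H_0^1(\Omega)$, $\alpha=0$ and $g=0$. Let
\begin{align*}
\cB(u,v)&=\int_\Omega\big(a\nabla u\cdot\nabla v+(b\cdot\nabla u+cu)v\big)+\alpha\int_{\partial\Omega}uv,\\
\cL(u,v)&=\cB(u,v)-\int_\Omega fv-\int_{\partial\Omega}gv .
\end{align*}
The weak solution $u^*\in V$ satisfies $\cL(u^*,v)=0$ for all $v\in V$. Fix $K\ge2$, $r>0$ and $0\le\gamma\le\min\{1,r\}$. Our hypotheses are as follows.
\begin{itemize}
\item[(H1)] The data are measurable, and $|a|,|b|,|c|,|\alpha|,\|f\|_{L^2},\|g\|_{L^2(\partial\Omega)}\le K$. The matrix $a$ satisfies $a\xi\cdot\xi\ge|\xi|^2/K$. If $\gamma>0$, then $|a(x)-a(y)|\le K|x-y|^\gamma$.
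\item[(H2)] $\cB(w,w)\ge\|w\|_{H^1}^2/K$ for all $w\in V$.
\item[(H3)] $\|u^*\|_{H^{1+r}}\le K$.
\end{itemize}
The setting analyzed in \cite{JLWYY} corresponds to $r=1$ and $\gamma=0$, with $a$ continuous.

\paragraph{The loss.}
Let $N\ge2$ and $N'=\lceil N^{1+2\gamma/d}\rceil$. Draw independent uniform points $X_i,X_i'\in\Omega$ and $Y_i\in\partial\Omega$ for $i\le N$, and $Z_i\in\Omega$ for $i\le N'$. If $\gamma=0$, put $\tilde a=0$. If $\gamma>0$, let $\tilde a(x)$ be the value of $a$ at the point $X_i'$ nearest to $x$, with ties broken by index. Define
\begin{align}
\hL(u,v)={}&\frac{|\Omega|}N\sum_{i=1}^N\big[(a-\tilde a)\nabla u\cdot\nabla v+(b\cdot\nabla u+cu-f)v\big](X_i)\notag\\
&+\frac{|\partial\Omega|}N\sum_{i=1}^N\big[(\alpha u-g)v\big](Y_i)
+\frac{|\Omega|}{N'}\sum_{i=1}^{N'}\big[\tilde a\nabla u\cdot\nabla v\big](Z_i),\label{loss}
\end{align}
and let $\hB$ be its bilinear part. For $\gamma=0$ this is the usual Monte Carlo loss of DGMW. In every case the data are evaluated at no more than $2N$ interior points and $N$ boundary points. The points $Z_i$ require no new values of the data.

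\paragraph{The classes.}
Set $h=\eps_N^{1/r}\in(0,1)$. Let $\ell_h=h^{1-d/2}$ for $d\ge3$ and $\ell_h=\sqrt{\log(e/h)}$ for $d=2$. From \eqref{rate} and $\gamma\le r$,
\begin{equation}\label{hrel}
Nh^d\ge1,\qquad (N'h^d)^{-1/2}\le N^{-\gamma/d}(Nh^d)^{-1/2}\le h^r,\qquad \ell_hN^{-1/2}\le Ch^r .
\end{equation}
Let $m$ be the least integer greater than $\max\{r,d/2\}$, and let $k=m+1$. For $0<t\le1$ define
\[
\|w\|_t^2=\|w\|_{H^1}^2+t^{2m}\|w\|_{H^k}^2,\qquad
[w]=\begin{cases}h^m\|w\|_{H^k}&\text{(Neumann, Robin)},\\
h^m\|w\|_{H^k}+h^{-1/2}\|w\|_{L^2(\partial\Omega)}&\text{(Dirichlet)}.\end{cases}
\]
Let $S_t=\{x\in\R^d:\operatorname{dist}(x,\partial\Omega)<t\}$. In the Dirichlet case take $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $\Omega\setminus S_h$ and $|\partial^\nu\chi|\le Ch^{-|\nu|}$ for $|\nu|\le k$. For example, mollify the indicator of $\Omega\setminus S_{h/2}$ at scale $h/4$. In the other cases take $\chi=1$.

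Section \ref{sec:app} provides a constant $R>K$ and a linear operator $\Pi$, whose values are networks, such that
\begin{equation}\label{Pi}
\|w-\Pi w\|_{H^j}\le Ch^{k-j}\|w\|_{H^k},\qquad 0\le j\le k,\quad w\in H^k(\Omega).
\end{equation}
Call $\cP\subset H^k(\Omega)$ \emph{admissible} if it contains $\Pi w$ for every $w\in H^k(\Omega)$ with $\|w\|_{L^2}\le R$. For an admissible class, the trial and test sets are
\[
\cU=\{u\in\cP:\|u\|_{H^1}\le R,\ [u]\le Rh^r\},\qquad
\cV=\{\chi v:v\in\cP,\ \|\chi v\|_h\le1\}\subset V.
\]
The method is the minimax problem
\begin{equation}\label{minimax}
\inf_{u\in\cU}\sup_{v\in\cV}\hL(u,v).
\end{equation}
A solver returns a measurable $\hat u\in\cU$. Its optimization error is
\[
\cE_{opt}=\sup_{v\in\cV}\hL(\hat u,v)-\inf_{u\in\cU}\sup_{v\in\cV}\hL(u,v).
\]

\begin{remark}\label{rem:spike}
An $H^1$ constraint alone allows spikes at the samples. Take the Neumann problem with $a=I$, $b=0$, $c=1$, $u^*=x_1$, and the loss with $\tilde a=0$. Let $\sigma$ be the $(\mathcal D-1)$-fold iterate of $t\mapsto\tanh(Bt)$, where $B\ge1$, and let $L=B^{\mathcal D-1}$. Since $0\le\sigma'\le\sigma'(0)=L$ and $\int\sigma'\le2$, the network $v(x)=L^{-1/2}\sigma(x_1-X_{1,1})$ has $\|v\|_{H^1}\le2$. Yet $\hL(u^*,v)\ge|\Omega|L^{1/2}/N-|\partial\Omega|$. With the depth and weights of \cite{JLWYY}, the exact solution therefore has a large empirical loss unless $N$ is at least a power of $1/\epsilon$ with exponent of order $d\log d$.
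\end{remark}

We use three standard inequalities:
\begin{align}
t^{j-1}\|w\|_{H^j}&\le C\|w\|_{H^1}^{1-\frac{j-1}m}\big(t^m\|w\|_{H^k}\big)^{\frac{j-1}m}\le C\|w\|_t,\qquad 1\le j\le k,\label{interp}\\
\|w\|_{L^2(\partial\Omega)}^2+t^{-1}\|w\|_{L^2(S_t)}^2&\le C\|w\|_{L^2}\|w\|_{H^1},\label{strip}\\
\|w\|_{L^2(S_t\cap\Omega)}^2&\le Ct\|w\|_{L^2(\partial\Omega)}^2+Ct^2\|\nabla w\|_{L^2(S_{Ct}\cap\Omega)}^2.\label{strip2}
\end{align}
The first is Sobolev interpolation. The other two hold for all $t>0$, by integration along vertical lines in the Lipschitz charts of $\partial\Omega$. Note that \eqref{Pi} and \eqref{strip} give
\begin{equation}\label{Pi2}
\|w-\Pi w\|_{H^1}+[w-\Pi w]\le Ch^m\|w\|_{H^k}.
\end{equation}

\begin{lemma}\label{lem:J}
Let $Jw=\chi\Pi w$. For $w\in H^k(\Omega)$ and $0<\tau<1$,
\[
\|Jw\|_h\le C_1(\|w\|_{H^1}+[w]),\qquad \|w-Jw\|_{H^1}\le\tau\|w\|_{H^1}+C_\tau[w],
\]
with constants $C_1,C_\tau\ge1$.
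\end{lemma}

\begin{proof}
By \eqref{Pi2}, it is enough to prove both bounds with $\chi w$ in place of $Jw$. Only the Dirichlet case needs an argument. Put $A=h^{-1}\|w\|_{L^2(S_h\cap\Omega)}+\|\nabla w\|_{L^2(S_h\cap\Omega)}$. Apply \eqref{strip2} to $w$, then \eqref{strip} to $\nabla w$, and then \eqref{interp}. This gives
\[
A\le C[w]+C\big(h\|w\|_{H^1}\|w\|_{H^2}\big)^{1/2}\le C[w]+C\|w\|_{H^1}^{1-\frac1{2m}}[w]^{\frac1{2m}}.
\]
By the Leibniz rule, $\|(1-\chi)w\|_{H^1}\le CA$ and
$h^m\|\chi w\|_{H^k}\le CA+C\sum_{j=1}^kh^{j-1}\|w\|_{H^j}$.
Young's inequality and \eqref{interp} finish the proof.
\end{proof}

The next lemma takes the place of a discrete inf-sup condition. Its second part is a compactness argument in the tradition of Schatz \cite{Sch}.

\begin{lemma}\label{lem:infsup}
Under (H1) and (H2), every $e\in H^k(\Omega)$ satisfies
\begin{equation}\label{infsup}
\|e\|_{H^1}\le C_*\Big(\sup_{v\in\cV}\cB(e,v)+[e]\Big).
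\end{equation}
This remains true if (H2) is replaced by the condition that the homogeneous problem has only the zero solution. In that case $C_*$ may also depend on $\cB$, but not on $h$ or $\cP$.
\end{lemma}

\begin{proof}
Let $\cV_0$ consist of $0$ and the functions $Jw/(C_1(\|w\|_{H^1}+[w]))$ for $w\ne0$. This set is symmetric. It lies in $\cV$ by Lemma \ref{lem:J} and admissibility. Write $M(e)=\sup_{v\in\cV_0}\cB(e,v)$.

By (H1) and \eqref{strip}, $\cB$ is bounded on $H^1(\Omega)$ and
\[
\cB(w,w)\ge\tfrac1{2K}\|w\|_{H^1}^2-C_2\|w\|_{L^2}^2,\qquad w\in V.
\]
Under (H2) we take $C_2=0$. Suppose that $[e]\le\tau\|e\|_{H^1}/C_\tau$. Then $\|e-Je\|_{H^1}\le2\tau\|e\|_{H^1}$. For a small fixed $\tau$ it follows that
\[
2C_1\|e\|_{H^1}M(e)\ge\cB(Je,Je)+\cB(e-Je,Je)\ge\tfrac1{4K}\|e\|_{H^1}^2-2C_2\|e\|_{L^2}^2 .
\]
If the supposition fails, then $\|e\|_{H^1}\le C[e]$. So in both cases
\begin{equation}\label{garding}
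\|e\|_{H^1}\le C\big(M(e)+[e]+C_2\|e\|_{L^2}\big).
\end{equation}
This proves the first claim.

If the second claim fails, there are $h_n$ and $e_n$ with $\|e_n\|_{H^1}=1$ and $M(e_n)+[e_n]\to0$. Since $h_n^m\le[e_n]$, we have $h_n\to0$. Along a subsequence, $e_n\to e$ weakly in $H^1$ and strongly in $L^2$. In the Dirichlet case the traces of $e_n$ tend to zero, so $e\in V$ in all cases. Fix $\varphi\in C^\infty(\bar\Omega)\cap V$. Then $[\varphi]\to0$, so $J\varphi\to\varphi$ in $H^1$ by Lemma \ref{lem:J}. Also $|\cB(e_n,J\varphi)|\le C_\varphi M(e_n)\to0$. Hence $\cB(e,\varphi)=0$, and $e=0$ by density and uniqueness. This contradicts \eqref{garding}.
\end{proof}

For a deterministic $\bar u\in\cU$ and for $h\le t\le1$, define
\begin{gather*}
\cE_{app}=\|\bar u-u^*\|_{H^1},\qquad
\cE_{sta}=\sup_{\|v\|_h\le1}|\hL(\bar u,v)-\cL(\bar u,v)|,\\
\eta(t)=\sup_{\|e\|_t\le1,\ \|v\|_h\le1}|\hB(e,v)-\cB(e,v)|.
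\end{gather*}
The quantity $\cE_{sta}$ involves a single trial function. Uniformity over the trial class enters only through $\eta(t)$, which need not tend to zero.

\begin{proposition}\label{prop:dec}
Assume (H1) and \eqref{infsup}. If $h\le t\le1$ and $\eta(t)\le1/(2C_*)$, then
\[
\|\hat u-u^*\|_{H^1}\le C(1+C_*)\big(\cE_{app}+\cE_{sta}+\cE_{opt}+(t/h)^mRh^r\big).
\]
\end{proposition}

\begin{proof}
For $v\in\cV$ we have $\cL(\bar u,v)=\cB(\bar u-u^*,v)$, so $|\hL(\bar u,v)|\le\cE_{sta}+C\cE_{app}$. Let $e=\hat u-\bar u$. By the definition of $\cE_{opt}$,
\[
\hB(e,v)=\hL(\hat u,v)-\hL(\bar u,v)\le\cE_{opt}+2\cE_{sta}+C\cE_{app}.
\]
Moreover $[e]\le2Rh^r$ and
\[
\cB(e,v)\le\hB(e,v)+\eta(t)\big(\|e\|_{H^1}+(t/h)^m[e]\big).
\]
Insert these bounds in \eqref{infsup}, absorb $C_*\eta(t)\|e\|_{H^1}$ into the left side, and use the triangle inequality.
\end{proof}

\section{Approximation Error}\label{sec:app}

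We construct $\Pi$ by emulating localized polynomials, following the general plan of \cite{GR,DLM}. Products are formed by finite differences of $\rho$, as in \cite{LTR}. Richardson extrapolation keeps the weights small.

\begin{theorem}\label{thm:net}
For $0<h<1$ there are a space $V_h$, spanned by at most $Ch^{-d}$ fixed networks, and a linear map $\Pi:H^k(\Omega)\to V_h$ satisfying \eqref{Pi} and
\[
\Pi w\in\mathcal N_\rho\big(4,\ Ch^{-d},\ Ch^{-1-d/2}(1+\|w\|_{L^2})\big).
\]
\end{theorem}

\begin{proof}
\emph{Localization.} Take $\phi\in C_c^\infty(-1,1)$ with $\sum_{n\in\mathbb Z}\phi(\cdot-n)=1$, and put $\psi_i(t)=t^i\phi(t)$. For $j\in\{0,\dots,\lceil1/h\rceil\}^d$ and $|\nu|<k$, let
\[
\varphi_{j,\nu}(x)=\prod_{i=1}^d\psi_{\nu_i}(x_i/h-j_i).
\]
Let $\sum_\nu c_{j,\nu}(x/h-j)^\nu$ be the $L^2$ projection of the extension of $w$ onto the polynomials of degree less than $k$ on $hj+(-h,h)^d$. By scaling, $|c_{j,\nu}|\le Ch^{-d/2}\|w\|_{L^2}$. The Bramble--Hilbert lemma, the Leibniz rule and the bounded overlap of these cubes show that $\sum c_{j,\nu}\varphi_{j,\nu}$ satisfies \eqref{Pi} in place of $\Pi w$.

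Fix $L=2d(k+d)$. Choose $q_1,\dots,q_L$ with $\sum_lq_l=1$ and $\sum_lq_ll^i=0$ for $1\le i<L$.

\emph{Univariate factors.} For $\psi\in\{\psi_0,\dots,\psi_{k-1}\}$ and $\tau>0$, set
\[
G_\tau(t)=\frac1{\int\rho'}\int\psi'(y)\rho\Big(\frac{t-y}\tau\Big)dy=\frac1{\int\rho'}\int\psi(t-\tau y)\rho'(y)\,dy .
\]
The last expression is smooth in $(\tau,t)\in\R^2$, has bounded derivatives, and equals $\psi(t)$ at $\tau=0$. By Taylor's formula in $\tau$, $\sum_lq_lG_{l\tau}=\psi+O(\tau^L)$ in $C^k(\R)$.

Take $\tau=h^{1/2}$. In each $G_{l\tau}$, replace the first integral by its Riemann sum on $h\mathbb Z$. By Poisson summation, this rule has error at most $Ch^{L+k}\|F^{(L+k)}\|_{L^1}$ for $F\in C_c^\infty(\R)$. After up to $k$ differentiations in $t$, the error is thus $O(h^{L+k}\tau^{-L-2k})=O(\tau^L)$. We obtain a network $\tilde\psi$ with one hidden layer of $O(1/h)$ neurons, bounded outer weights, and $\|\tilde\psi-\psi\|_{C^k(\R)}\le Ch^{L/2}$.

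\emph{Products.} For $n\in\{1,d\}$ choose $t_n$ with $\rho^{(n)}(t_n)\ne0$. For $y\in\R^n$, put
\[
P_{n,\delta}(y)=\frac{\sum_{\xi\in\{\pm1\}^n}\xi_1\cdots\xi_n\,\rho(t_n+\delta\xi\cdot y)}{(2\delta)^n\rho^{(n)}(t_n)}
=\frac{y_1\cdots y_n}{2^n\rho^{(n)}(t_n)}\int_{[-1,1]^n}\rho^{(n)}(t_n+\delta\xi\cdot y)\,d\xi .
\]
Take $\delta=h^{1/d}$. As before, $P_n=\sum_lq_lP_{n,l\delta}$ equals $y_1\cdots y_n+O(h^{L/d})$ in $C^k$ on bounded sets. Define
\[
\tilde\varphi_{j,\nu}(x)=P_d\Big(\big(P_1(\tilde\psi_{\nu_i}(x_i/h-j_i))\big)_{i=1}^d\Big),\qquad
\Pi w=\sum_{j,\nu}c_{j,\nu}\tilde\varphi_{j,\nu},
\]
and let $V_h$ be the span of the $\tilde\varphi_{j,\nu}$. The chain rule gives $\|\tilde\varphi_{j,\nu}-\varphi_{j,\nu}\|_{C^k}\le Ch^{L/d-k}$. The total additional error in $C^k$ is at most $Ch^{L/d-k-3d/2}\|w\|_{L^2}\le Ch^k\|w\|_{L^2}$. This proves \eqref{Pi}.

\emph{Size.} There are $O(1/h)$ distinct univariate factors, and each is computed once. The first hidden layer therefore has $O(h^{-2})$ weights, of size $O(h^{-3/2})$. The second implements $P_1$ and has $O(h^{-2})$ weights. The third implements $P_d$ and has $O(h^{-d})$ weights. The weights of these two layers are bounded, because the factor $\delta^{-1}$ in the output of $P_1$ cancels the factor $\delta$ in the input of $P_d$. The $O(h^{-d})$ output weights are at most $C\delta^{-d}|c_{j,\nu}|\le Ch^{-1-d/2}\|w\|_{L^2}$. Since $d\ge2$, the claim follows.
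\end{proof}

\begin{theorem}\label{thm:app}
There is a constant $R>K$ such that, under (H3), for every admissible $\cP$ the set $\cU$ contains a function $\bar u$ with $\cE_{app}\le Ch^r$.
\end{theorem}

\begin{proof}
Let $w$ be the Fourier truncation of the extension of $u^*$ to $|\xi|\le1/h$. By Plancherel's theorem,
\[
h^{-1}\|u^*-w\|_{L^2}+\|u^*-w\|_{H^1}+h^m\|w\|_{H^k}\le Ch^r.
\]
In the Dirichlet case, \eqref{strip} also gives $\|w\|_{L^2(\partial\Omega)}=\|w-u^*\|_{L^2(\partial\Omega)}\le Ch^{r+1/2}$. Let $\bar u=\Pi w$. By \eqref{Pi2}, $\|\bar u-u^*\|_{H^1}+[\bar u]\le Ch^r$ and $\|w\|_{L^2}+\|\bar u\|_{H^1}\le C$. None of these constants involves $R$, so we may take $R$ larger than all of them.
\end{proof}

This value of $R$ is fixed from now on.

\section{Statistical Error}\label{sec:sta}

We regard the sampling error as a sum of independent vectors in the dual of a Sobolev space. The size of the networks then plays no role. Hypothesis (H1) is in force throughout this section. We need Rosenthal's inequality in Hilbert space.

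\begin{lemma}[{\cite[Theorem 4.1]{Pin}}]\label{lem:ros}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ in a separable Hilbert space, and let $p\ge2$. Then
\[
\Big\|\sum_{i=1}^n(\xi_i-\E\xi_i)\Big\|_{L^p(\PP)}\le C_p\big(n^{1/2}\|\xi_1\|_{L^2(\PP)}+n^{1/p}\|\xi_1\|_{L^p(\PP)}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:nn}
For $p\ge2$, $x\in\Omega$, and every cube $Q$ of side $h$ that meets $\Omega$,
\[
\|a(x)-\tilde a(x)\|_{L^p(\PP)}\le C_pN^{-\gamma/d},\qquad
\Big\|\sup_{Q\cap\Omega}|a-\tilde a|\Big\|_{L^p(\PP)}\le C_ph^\gamma .
\]
\end{lemma}

\begin{proof}
For $\gamma=0$ this is the bound $|a|\le K$. For $\gamma>0$, let $\varrho(x)=\min_i|x-X_i'|$, so that $|a-\tilde a|\le K\varrho^\gamma$. The cone condition gives $\PP(\varrho(x)>t)\le e^{-Nt^d/C}$, which proves the first bound. The second follows because $\varrho$ is $1$-Lipschitz and $N^{-1/d}\le h$.
\end{proof}

\begin{theorem}\label{thm:sta}
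For every deterministic $\bar u\in\cU$ we have $\E\,\cE_{sta}^2\le Ch^{2r}$.
\end{theorem}

\begin{proof}
Let $\mu(\xi)=1+|\xi|^2+h^{2m}|\xi|^{2k}$. Since $2m>d$, we have $\int_{\R^d}|\xi|^2/\mu\le Ch^{-d}$ and $\int_{\R^d}1/\mu\le C\ell_h^2$. Fourier inversion and the Cauchy--Schwarz inequality give
\[
\sup_{\bar\Omega}|\nabla v|\le Ch^{-d/2}\|v\|_h,\qquad \sup_{\bar\Omega}|v|\le C\ell_h\|v\|_h .
\]
Condition on the points $X_i'$. By \eqref{loss}, $\hL(\bar u,\cdot)$ is then a sum of independent vectors in the dual of the Hilbert space $(H^k(\Omega),\|\cdot\|_h)$, with mean $\cL(\bar u,\cdot)$. Their variances add, so
\begin{align*}
\E\,\cE_{sta}^2\le{}&\frac C{Nh^d}\E\|(a-\tilde a)\nabla\bar u\|_{L^2}^2+\frac C{N'h^d}\E\|\tilde a\nabla\bar u\|_{L^2}^2\\
&+\frac{C\ell_h^2}N\Big(\|b\cdot\nabla\bar u+c\bar u-f\|_{L^2}^2+\|\alpha\bar u-g\|_{L^2(\partial\Omega)}^2\Big).
\end{align*}
Now use $\|\bar u\|_{H^1}\le R$, Lemma \ref{lem:nn} with Fubini's theorem, and \eqref{hrel}.
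\end{proof}

To estimate $\eta(t)$ we localize. Partition $\R^d$ into half-open cubes $Q$ of side $t\in[h,1]$, and put
\[
\|\phi\|_Q^2=\sum_{|\nu|\le m}t^{2|\nu|}\|\partial^\nu\phi\|_{L^2(Q)}^2 .
\]
For one of the samples $(X_i)$, $(Y_i)$, $(Z_i)$, of size $n$, let $\cR(F)$ be the Monte Carlo sum of $F$ minus its integral. For a bounded function $w$, define
\[
\eta_Q=t^{-d/2}\sup_{\|\phi\|_Q\le1}|\cR(w1_Q\phi)|.
\]
Only the $O(t^{-d})$ cubes that meet $\bar\Omega$ contribute.

\begin{lemma}\label{lem:loc}
For $\phi,\psi\in H^m(\R^d)$ we have $|\cR(w\phi\psi)|\le C\sum_Q\eta_Q\|\phi\|_Q\|\psi\|_Q$. For deterministic $w$, $p\ge2$ and an interior sample,
\[
\|\eta_Q\|_{L^p(\PP)}\le C_p(nt^d)^{-1/2}\sup_Q|w|.
\]
For the boundary sample the same bound holds with an extra factor $t^{-1/2}$.
\end{lemma}

\begin{proof}
Since $m>d/2$, the space $H^m$ of the unit cube is an algebra of bounded continuous functions. By scaling,
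\[
\sup_Q|\phi|\le Ct^{-d/2}\|\phi\|_Q,\qquad \|\phi\psi\|_Q\le Ct^{-d/2}\|\phi\|_Q\|\psi\|_Q .
\]
The second inequality gives the first claim. By the first inequality, $\eta_Q$ is the norm of a centred sum of $n$ i.i.d.\ functionals of norm at most $Cn^{-1}t^{-d}\sup_Q|w|$. Each functional vanishes unless its sample point lies in $Q$. That event has probability at most $Ct^{d'}$, where $d'=d$ in the interior and $d'=d-1$ on the boundary. Since $nt^{d'}\ge1$, Lemma \ref{lem:ros} gives the bound $C_pn^{-1}t^{-d}(nt^{d'})^{1/2}\sup_Q|w|$.
\end{proof}

\begin{theorem}\label{thm:eta}
Let $\vartheta=\min\{1/2,\gamma\}$ if $\gamma>0$, and $\vartheta=\min\{1/2,r\}$ if $\gamma=0$. For $p\ge2d/\vartheta$ and $h\le t\le h^{1/2}$,
\[
\|\eta(t)\|_{L^p(\PP)}\le C_p(h/t)^{\vartheta/2}.
\]
\end{theorem}

\begin{proof}
Let $\|e\|_t\le1$ and $\|v\|_h\le1$. By \eqref{interp}, the functions $\phi=e$ and $\phi=\partial_ie$ satisfy $\sum_Q\|\phi\|_Q^2\le C$ on the grid of side $h$ and on the grid of side $t$. The same holds for $\partial_iv$ on the grid of side $h$. We bound each term of $(\hB-\cB)(e,v)$ by a random variable that does not depend on $e$ or $v$. On the grid of side $h$ we use
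\[
\Big\|\max_Q\eta_Q\Big\|_{L^p(\PP)}\le Ch^{-d/p}\max_Q\|\eta_Q\|_{L^p(\PP)}.
\]

\emph{Principal terms.} These have the form $\cR(w\,\partial_ie\,\partial_jv)$, where $w$ is an entry of $a-\tilde a$ for the sample $(X_i)$, or of $\tilde a$ for the sample $(Z_i)$. On the grid of side $h$ they are at most $C\max_Q\eta_Q$. Apply Lemma \ref{lem:loc} conditionally on $(X_i')$, then Lemma \ref{lem:nn} and \eqref{hrel}. The $L^p(\PP)$ norm of the bound is at most
\[
C_ph^{-d/p}\big(h^\gamma(Nh^d)^{-1/2}+(N'h^d)^{-1/2}\big)\le C_ph^{\vartheta-d/p}.
\]

\emph{Boundary term.} The cubes of side $h$ that meet $\partial\Omega$ lie in $S_{Ch}$. By \eqref{strip} and \eqref{interp}, the sum of $\|e\|_Q^2+\|v\|_Q^2$ over these cubes is at most $Ch$. Hence $|\cR(\alpha ev)|\le Ch\max_Q\eta_Q$. This bound has $L^p(\PP)$ norm at most $C_ph^{1/2-d/p}$.

\emph{Lower-order terms.} These are $\cR(w\phi v)$ with $(w,\phi)=(b_i,\partial_ie)$ or $(c,e)$. Let $v_t$ be the mollification of $v$ with radius $t$. On the grid of side $h$, the estimate $\|v-v_t\|_{L^2(\R^d)}\le Ct$ and \eqref{interp} give $\sum_Q\|v-v_t\|_Q^2\le Ct^2$. Thus $|\cR(w\phi(v-v_t))|\le Ct\max_Q\eta_Q$. This bound also has $L^p(\PP)$ norm at most $C_ph^{1/2-d/p}$.

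For $v_t$ use the grid of side $t$, and let $1/q=1/2-1/p$. Then
\[
\|v_t\|_Q\le C\|v\|_{L^2(3Q)}\le Ct^{d/p}\|v\|_{L^q(3Q)}.
\]
Since $p>d$, $H^1(\R^d)$ embeds in $L^q(\R^d)$. H\"older's inequality with exponents $p,2,q$ gives
\[
|\cR(w\phi v_t)|\le C_p\Big(t^d\sum_Q\eta_Q^p\Big)^{1/p}.
\]
The right side has $L^p(\PP)$ norm at most $C_p(Nt^d)^{-1/2}\le C_p(h/t)^{d/2}$.

Altogether $\|\eta(t)\|_{L^p(\PP)}\le C_p(h^{\vartheta/2}+(h/t)^{d/2})$. The claim follows from $h\le h/t\le1$.
\end{proof}

\section{Convergence Rate for the Galerkin Method}\label{sec:rate}

\begin{theorem}\label{thm:main}
Assume (H1)--(H3), with Dirichlet, Neumann or Robin boundary condition. Let $N\ge2$, let $\eps_N$ be given by \eqref{rate}, and let $h=\eps_N^{1/r}$.
\begin{enumerate}
\item[(1)] For a sufficiently large constant $C_0$, let $\cP$ be $\mathcal N_\rho(4,C_0h^{-d},C_0h^{-1-d/2})$ or any larger subset of $H^k(\Omega)$. Then every output $\hat u$ of a solver for \eqref{minimax} satisfies
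\[
\E\|\hat u-u^*\|_{H^1}\le C\big(\eps_N+\E\,\cE_{opt}\big).
\]
The same holds for every admissible $\cP$, and $C$ does not depend on $\cP$.
\item[(2)] Let $\cP=V_h$, so that only the output layers are trained. Starting from $u_1\in\cU$ and $v_1\in\cV$, iterate
\[
u_{i+1}=\operatorname{Proj}_{\cU}\big(u_i-T^{-1/2}\nabla_u\hL(u_i,v_i)\big),\qquad
v_{i+1}=\operatorname{Proj}_{\cV}\big(v_i+T^{-1/2}\nabla_v\hL(u_i,v_i)\big),
\]
where gradients and projections are taken in $V_h$ and $\chi V_h$ with the norm $\|\cdot\|_h$. If $T\ge\eps_N^{-2}$, then $\hat u=T^{-1}\sum_{i=1}^Tu_i$ satisfies $\E\|\hat u-u^*\|_{H^1}\le C\eps_N$.
\item[(3)] If (H2) is replaced by uniqueness for the homogeneous problem, then (1) and (2) hold with $C$ depending also on $\cB$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The listed classes are admissible by Theorem \ref{thm:net}. Take $\bar u$ from Theorem \ref{thm:app}. Let $j_0$ be the largest integer with $2^{j_0}h\le h^{1/2}$. Let $j_*$ be the first $j\in\{0,\dots,j_0\}$ with $\eta(2^jh)\le1/(2C_*)$, and put $j_*=\infty$ if there is none. Theorem \ref{thm:eta} with $p=4m/\vartheta$ and Markov's inequality give
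\[
\PP(j_*>j)\le C2^{-2mj},\qquad 0\le j\le j_0 .
\]
Hence $\E[2^{mj_*};\,j_*<\infty]\le C$ and $\PP(j_*=\infty)\le Ch^m\le Ch^r$. When $j_*<\infty$, apply Proposition \ref{prop:dec} with $t=2^{j_*}h$. Otherwise use $\|\hat u-u^*\|_{H^1}\le R+K$. With Theorem \ref{thm:sta} this yields
\begin{equation}\label{oracle}
\E\|\hat u-u^*\|_{H^1}\le C\big(\cE_{app}+h^r+\E\,\cE_{opt}\big).
\end{equation}
Finally, $\cE_{app}\le Ch^r=C\eps_N$.

(2) The space $V_h$ is admissible. The sets $\cU$ and $\cV$ are compact and convex, and their elements have $\|\cdot\|_h$ norm at most $2R$. Write $\hL(u,v)=\hL(\bar u,v)+\hB(u-\bar u,v)$. This shows that on $\cU\times\cV$ both gradients are bounded by $G=C(1+\cE_{sta}+\eta(h))$. Theorems \ref{thm:sta} and \ref{thm:eta} give $\E G^2\le C$.

We now use the standard regret argument \cite{Zin}. Projections are nonexpansive and $\hL$ is affine in each variable, so for $u\in\cU$,
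\[
\|u_{i+1}-u\|_h^2\le\|u_i-u\|_h^2-2T^{-1/2}\big(\hL(u_i,v_i)-\hL(u,v_i)\big)+G^2/T.
\]
Add the corresponding inequality for $v_{i+1}$ and sum over $i$. With $\hat v=T^{-1}\sum_iv_i$, we get
\[
\hL(\hat u,v)-\hL(u,\hat v)\le C(1+G^2)T^{-1/2},\qquad u\in\cU,\ v\in\cV.
\]
Since $\inf_u\hL(u,\hat v)\le\inf_u\sup_v\hL(u,v)$, it follows that $\E\,\cE_{opt}\le CT^{-1/2}\le C\eps_N$. Now apply (1).

(3) Hypothesis (H2) was used only through Lemma \ref{lem:infsup}.
\end{proof}

For $r=1$ we have $h=\eps_N$, which gives the sample and network sizes stated in the introduction. They also hold for $d=2$, except that for $\gamma=1$ the sample size is of order $\epsilon^{-2}\log(1/\epsilon)$.

\begin{remark}
Suppose that only $\|u^*\|_{H^1}\le K$ is known, and run the method with any $r>0$ satisfying $r\ge\gamma$. Choose $w\in C^\infty(\bar\Omega)\cap V$ close to $u^*$ in $H^1$. Since $m>r$ and $R>K$, \eqref{Pi2} shows that $\Pi w\in\cU$ for large $N$. By \eqref{oracle}, the method converges to $u^*$ whenever $\E\,\cE_{opt}\to0$. Thus regularity is needed only for the rate.
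\end{remark}

\begin{remark}
Independent centred noise of bounded variance in the values $f(X_i)$ adds only $O(\ell_h^2/N)$ in the proof of Theorem \ref{thm:sta}. For $a=I$, $r\ge1$ and $d\ge3$, networks therefore attain the rate $N^{-r/(d+2r-2)}$ that is obtained in \cite{LCLYB} with a Fourier basis.
\end{remark}

\section{Optimality of the Convergence Rate}\label{sec:low}

An \emph{estimator} is a measurable, possibly randomized, $H^1(\Omega)$-valued function of $X_i$, $(a,b,c,f)(X_i)$, $Y_i$ and $g(Y_i)$ for $i\le N$. The method of Section \ref{sec:dec} is of this form with $2N$ in place of $N$, and $\eps_{2N}\asymp\eps_N$.

\begin{theorem}\label{thm:low}
Fix any of the three boundary conditions, with $0\le\alpha\le K$. For all $N\ge C$, every estimator $\hat u$ satisfies
\[
\sup\E\|\hat u-u^*\|_{H^1}\ge\eps_N/C,
\]
where the supremum is over the data satisfying (H1)--(H3). This remains true if we also require that $a$ be symmetric and continuous on $\bar\Omega$, and that $b=0$, $c=1$ and $g=0$.
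\end{theorem}

We use Assouad's method \cite[Chapter 2]{Tsy}. The observations are exact, so the randomness that hides the solution must come from the data. For each candidate solution we build a random family of equations, all of which have that same solution.

Let $H(P,P')=(\int(\sqrt{dP}-\sqrt{dP'})^2)^{1/2}$ be the Hellinger distance. It dominates the total variation distance. Its square is at most $2$, is jointly convex, and is subadditive on product measures. For each $n$, fix a probability density $\varphi^2$ on $\R^n$, where $\varphi\ge0$ is smooth and supported in the unit ball. Below, all vectors $\zeta$ are independent and have such a density.

\begin{lemma}\label{lem:hel}
For invertible matrices $A,A'$ and vectors $y,y'$, the laws of $A\zeta+y$ and $A'\zeta+y'$ have Hellinger distance at most $C|A^{-1}|(|A-A'|+|y-y'|)$.
\end{lemma}

\begin{proof}
The bijection $x\mapsto A^{-1}(x-y)$ reduces the claim to $A=I$, $y=0$. For $(A',y')$ near $(I,0)$, the root density $|\det A'|^{-1/2}\varphi(A'^{-1}(x-y'))$ is smooth in $(A',y',x)$ and supported in a fixed ball. This gives the bound near $(I,0)$. Elsewhere use $H\le\sqrt2$.
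\end{proof}

\paragraph{Candidate solutions.}
Fix an open cube $D$ with $\bar D\subset\Omega$, and let $D'$ be the closed concentric cube of half the side. Take $u_0\in C_c^\infty(\Omega)$ with $u_0=x_1$ on $D$. Let $\psi\in C_c^{k+2}(\R)$ be an orthonormal wavelet with at least two vanishing moments \cite{Dau}. The functions
\[
\psi_\lambda(x)=\prod_{i=1}^d2^{l/2}\psi(2^lx_i-n_i),\qquad \lambda=(l,n),
\]
are orthonormal in $L^2(\R^d)$. Each is supported in a cube $I_\lambda$ of side $\asymp2^{-l}$. By the vanishing moments, $\psi_\lambda=\partial_1^2\Phi_\lambda$ for a function $\Phi_\lambda$ supported in $I_\lambda$. There is a constant $l_0$ such that for each $l\ge l_0$ we can select a set $\Lambda_l$ of $\asymp2^{ld}$ indices of level $l$ whose cubes are disjoint and lie in $D'$.

Given finitely many levels $l\ge l_0$ and amplitudes $t_l>0$, let $\Lambda$ be the union of the corresponding sets $\Lambda_l$, and put $t_\lambda=t_l$ on $\Lambda_l$. For $\theta\in\{\pm1\}^\Lambda$ define
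\[
F_\theta=\sum_{\lambda\in\Lambda}\theta_\lambda t_\lambda\Phi_\lambda,\qquad u_\theta=u_0+\partial_1F_\theta,\qquad t_\Lambda^2=\sum_{\lambda\in\Lambda}t_\lambda^2 .
\]
Scaling, together with interpolation on each level, gives
\begin{equation}\label{Fbound}
\|F_\theta\|_{C^j}\le C\sum_lt_l2^{l(d/2+j-2)}\quad(0\le j\le k+1),\qquad
\|\partial_1F_\theta\|_{H^{1+r}}\le C\sum_lt_l2^{l(d/2+r)}.
\end{equation}
Write $\theta^\lambda$ for $\theta$ with the sign at $\lambda$ reversed.

\begin{lemma}\label{lem:ass}
Suppose that for each $\theta$ we have random data whose solution is always $u_\theta$. Let $P_\theta$ be the law of the observations, averaged over these data. If $H(P_\theta,P_{\theta^\lambda})\le1/2$ for all $\theta$ and $\lambda$, then every estimator has worst-case expected $H^1$ error at least $t_\Lambda/4$ over these data.
\end{lemma}

\begin{proof}
Let $\hat\theta_\lambda\in\{\pm1\}$ be the sign of $\int\partial_1(\hat u-u_0)\psi_\lambda$, and put $S=\sum_\lambda t_\lambda^21\{\hat\theta_\lambda\ne\theta_\lambda\}\le t_\Lambda^2$. Bessel's inequality gives $\|\hat u-u_\theta\|_{H^1}\ge\sqrt S\ge S/t_\Lambda$. The error probabilities of $\hat\theta_\lambda$ under $P_\theta$ and $P_{\theta^\lambda}$ sum to at least $1-H\ge1/2$. Average over $\theta$.
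\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
We give two constructions, both with $b=0$, $c=1$ and $g=0$. Since $u_\theta$ has compact support, it satisfies each boundary condition. We shall have $|a-I|\le1/2$, which gives ellipticity and (H2). It suffices to bound $\|f\|_{L^2}$ and $\|u_\theta\|_{H^{1+r}}$ by a constant, because multiplying $f$ and $u_\theta$ by a fixed factor then brings both below $K$. In each construction we fix a small constant $\kappa_0$ first and a smaller constant $\kappa$ afterwards. Let $\omega\in C_c^\infty((-1,2)^d)$ equal $1$ near $[0,1]^d$. A $\delta$-\emph{cell} is a cube $\delta(n+[0,1)^d)$ with $n\in\mathbb Z^d$.

\medskip\noindent\emph{Step 1: the bound $\eps_N^{(1)}/C$ when $2\gamma<d$.}
Use a single level $l$, with
\[
2^{l(d+2r)}\asymp N^{1+2\gamma/d},\qquad t_l=\kappa2^{-l(r+d/2)}.
\]
Then $t_\Lambda\asymp\kappa2^{-lr}\asymp\kappa\eps_N^{(1)}$. By \eqref{Fbound}, $\|u_\theta\|_{H^{1+r}}\le C$. Also, $F_\theta$ and its derivatives up to order two have $C^{0,\gamma}$ norm at most $C\kappa2^{l(\gamma-r)}\le C\kappa$. For $\gamma=0$ this denotes the supremum norm.

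For each $i$ choose an index $i'\ne i$, and define a matrix field $\Psi$ by
\[
\Psi(y)e_i=\partial_{i'}(\omega y_{i'})\,e_i-\partial_i(\omega y_{i'})\,e_{i'} .
\]
Its columns are divergence free, and $\Psi=I$ on $[0,1]^d$. Put
\[
\delta_j=2^{-j}N^{-1/d},\qquad \sigma_j=\frac{\kappa_0\delta_j^\gamma}{(1+j)^2},\qquad
W(x)=\sum_{j\ge0}\sigma_j\sum_n\Psi(x/\delta_j-n)\zeta_{j,n}.
\]
Here $\zeta_{j,n}\in\R^d$, and $n$ runs over the $\delta_j$-cells that meet $D'$. By bounded overlap, the $j$th inner sum has $C^{0,\gamma}$ norm at most $C\delta_j^{-\gamma}$. So the series converges uniformly, $\|W\|_{C^{0,\gamma}}\le C\kappa_0$, and $\nabla\cdot W=0$ in distributions. For large $N$, $W$ has compact support in $D$.

For $p\in\R^d$ let $\mathsf T(p)=p_1I+e_1p^\top$. This matrix is invertible for $p$ near $e_1$, and $|\nabla u_\theta-e_1|\le C\kappa$ on $D$. Define $z=0$ outside $D$, and
\[
z=\mathsf T(\nabla u_\theta)^{-1}\big(W+F_\theta e_1-\nabla\partial_1F_\theta\big)\ \text{ on }D,\qquad
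a=I+ze_1^\top+e_1z^\top .
\]
The field $z$ is continuous, has compact support in $D$, and satisfies $\|z\|_{C^{0,\gamma}}\le C(\kappa_0+\kappa)$. Thus $a$ satisfies (H1) and $|a-I|\le1/2$. Since $ap=p+\mathsf T(p)z$,
\[
a\nabla u_\theta=\nabla u_0+W+F_\theta e_1,\qquad
-\nabla\cdot(a\nabla u_\theta)+u_\theta=-\Delta u_0+u_0=:f.
\]
So $u_\theta$ is the solution for every realization of $W$, and $f$ is a fixed smooth function. Only the values $z(X_i)$ carry information about $\theta$.

For $X_i\in D'$, let $j_i$ be the least $j\ge0$ such that all other interior sample points are at $\ell^\infty$ distance at least $2\delta_j$ from $X_i$. A union bound gives $\PP(j_i\ge j\mid X_i)\le CN\delta_j^d=C2^{-jd}$. Because $2\gamma<d$,
\begin{equation}\label{sig}
\E\big[\sigma_{j_i}^{-2}\mid X_i\big]\le CN^{2\gamma/d}\sum_{j\ge0}(1+j)^42^{-j(d-2\gamma)}\le CN^{2\gamma/d}.
\end{equation}
Let $\zeta^{(i)}$ be the vector attached to the $\delta_{j_i}$-cell that contains $X_i$. It affects $W$ at no other sample point. Condition on the sample points and on all vectors $\zeta_{j,n}$ other than the $\zeta^{(i)}$. The law of these conditioning variables does not depend on $\theta$. Given them, the observations are independent, and for $X_i\in D'$,
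\[
W(X_i)=w_i+\sigma_{j_i}\zeta^{(i)}
\]
with $w_i$ fixed and bounded. Hence $z(X_i)=A_\theta\zeta^{(i)}+y_\theta$, where $A_\theta=\sigma_{j_i}\mathsf T(\nabla u_\theta(X_i))^{-1}$ and $|A_\theta^{-1}|\le C/\sigma_{j_i}$.

Replacing $\theta$ by $\theta^\lambda$ changes no observation outside $I_\lambda$. For $X_i\in I_\lambda$, it changes $A_\theta$ and $y_\theta$ by at most $Ct_l\|\Phi_\lambda\|_{C^2}\le C\kappa2^{-lr}$. By convexity, subadditivity, Lemma \ref{lem:hel} and \eqref{sig},
\[
H^2(P_\theta,P_{\theta^\lambda})\le C\kappa^22^{-2lr}\,\E\sum_{i:X_i\in I_\lambda}\sigma_{j_i}^{-2}
\le C\kappa^22^{-l(d+2r)}N^{1+2\gamma/d}\le C\kappa^2 .
\]
For small $\kappa$, Lemma \ref{lem:ass} applies.

\medskip\noindent\emph{Step 2: the bound $\eps_N^{(2)}/C$ when $r\ge1$.}
Use all levels $l_0\le l\le l_1$, with
\[
2^{l_1(d+2r-2)}\asymp N,\qquad t_l=\kappa2^{-l}N^{-1/2}.
\]
Then $t_\Lambda^2\asymp\kappa^2N^{-1}\sum_l2^{l(d-2)}\asymp(\kappa\eps_N^{(2)})^2$, including the logarithm for $d=2$. By \eqref{Fbound} and $r\ge1$, we have $\|u_\theta\|_{H^{1+r}}\le C$ and $\|u_\theta-u_0\|_{C^2}\le C\kappa$. In particular $\partial_1u_\theta\ge1/2$ on $D$.

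Choose $\delta\in(0,1)$ so small that, with probability at least $15/16$, the points $X_i$ are at mutual $\ell^\infty$ distance at least $2\delta$. With $\zeta_n\in\R^2$, set
\begin{gather*}
w(x)=\kappa_0\delta\sum_{n\in\mathbb Z^d}\omega(x/\delta-n)\big(\zeta_{n,1}+(x_1/\delta-n_1)\zeta_{n,2}\big),\\
a=(1+w)I,\qquad f=-(1+w)\Delta u_\theta-\nabla w\cdot\nabla u_\theta+u_\theta .
\end{gather*}
Since $|w|+|\nabla w|\le C\kappa_0$, the matrix $a$ satisfies (H1) and $|a-I|\le1/2$. The function $f$ is bounded by a constant, and the solution is $u_\theta$.

Condition on sample points that are separated as above, and on the vectors $\zeta_n$ of the cells that contain no sample point. The observations are then independent. Those outside $I_\lambda$ have the same law under $\theta$ and $\theta^\lambda$. Let $X_i\in I_\lambda$ lie in cell $n$, and put $\xi=X_{i,1}/\delta-n_1\in[0,1)$. The observation at $X_i$ is equivalent to
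\[
\begin{pmatrix}w/\delta\\ f\end{pmatrix}=A_\theta\zeta_n+y_\theta,\qquad
A_\theta=\kappa_0\begin{pmatrix}1&\xi\\-\delta\Delta u_\theta&-\delta\xi\Delta u_\theta-\partial_1u_\theta\end{pmatrix},
\]
where all functions are evaluated at $X_i$. The entries of $A_\theta$ are bounded and $\det A_\theta=-\kappa_0^2\partial_1u_\theta$, so $|A_\theta^{-1}|\le C$. If $\lambda$ has level $l$, replacing $\theta$ by $\theta^\lambda$ changes $A_\theta$ and $y_\theta$ by at most
\[
C\|u_\theta-u_{\theta^\lambda}\|_{C^2}\le C\kappa N^{-1/2}2^{ld/2}.
\]
The expected number of sample points in $I_\lambda$ is at most $CN2^{-ld}$. Lemma \ref{lem:hel} therefore gives $H^2(P_\theta,P_{\theta^\lambda})\le C\kappa^2+2/16$. For small $\kappa$, Lemma \ref{lem:ass} applies again.

\medskip\noindent\emph{Step 3: the remaining cases.}
If $r\ge1$ and $2\gamma<d$, both steps apply. If $r<1$, then $\gamma<1$, so Step 1 applies, and $\eps_N^{(2)}\le CN^{-r/d}\le C\eps_N^{(1)}$. If $2\gamma\ge d$, then $d=2$, $\gamma=1$ and $r\ge1$, so Step 2 applies, and $\eps_N^{(1)}=N^{-r/(r+1)}\le C\eps_N^{(2)}$.
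\end{proof}

\begin{remark}\label{rem:reg}
The equations in Theorem \ref{thm:low} satisfy assumptions (A1)--(A3) of \cite{JLWYY}, with uniformly bounded data. Take $\gamma=0$ and let $r$ be arbitrarily small. It follows that no method has a uniform algebraic rate under those assumptions alone. In view of Theorem \ref{thm:main}, the $H^2$ bound in \cite[Lemma 2.3]{JLWYY} must therefore be read as an additional hypothesis. Even with that bound, the best uniform rate for merely continuous $a$ is $N^{-1/(d+2)}$. For $d\ge3$ and $r=1$, the rate $N^{-1/d}$ announced in the abstract of \cite{JLWYY} is attainable on our scale exactly when $\gamma=1$.
\end{remark}

\section{Conclusions and Extensions}\label{sec:con}

The minimax $H^1$ error for solving an elliptic equation from $N$ uniform random samples of its data has order $\eps_N$, and DGMW attains it for all three boundary conditions. Below the threshold $\gamma=d/(d+2r-2)$, every gain in the H\"older regularity of the leading coefficient improves the rate. From the threshold up to $\gamma=1$, the rate no longer depends on $\gamma$.

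Several questions remain. We have not tracked the dependence of the constants on $d$, and the method is tuned using $r$, $\gamma$ and $K$. The training guarantee concerns the output layers only. Finally, the lower bound is for independent uniform samples, and it would be of interest to know how much can be gained by choosing the sample points.

\end{document}
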